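# Estimating Sizes of Random Networks from Anonymous Degree Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard way to estimate the size of a social network is to sample users in proportion to their degrees and count how often the same user returns. This requires identities. We ask what can be done when a sample reveals the exact degree of the user and nothing else. For worst-case graphs the size is then lost. For random graphs we show that it can be recovered, even if the degree distribution is unknown.

Our main result concerns graphs whose edges appear independently with unknown probabilities. We assume that expected degrees are bounded away from zero, that each degree has variance comparable to its mean, and that some expected degree is at least polylogarithmic. The estimator is given a polynomial upper bound on the number of nodes $n$. For every such model we determine the necessary and sufficient number of samples, up to polylogarithmic factors. It is the bound of Katzir, Liberty, Somekh and Cosma, with the squared degrees summed over *distinct degree values* instead of over nodes. For the Zipfian example of those authors, a simple anonymous estimator attains their rate of $n^{1/4}\log n$.

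**Keywords:** Population Estimator, Anonymous Sampling, Random Graph, Social Network

## 1. INTRODUCTION

An outside observer can check the reported size of a social network by sampling its users. Katzir, Liberty, Somekh and Cosma [KLSC14] showed that if node $u$ is drawn with probability $d_u/D$, where $d_u$ is its degree and $D=\sum_u d_u$, then the number of samples that suffices for a fixed accuracy is of order

$$\frac{D}{\min\left(\sqrt{\sum_u d_u^2},\,n\right)}. \tag{1}$$

Their estimator counts collisions, so it must recognize a user who has been seen before.

Suppose that the network removes all identifiers. For example, it might show anonymous activity together with the friend count of each author. We call the degree of a degree-biased random node an *anonymous sample*. Do such samples still reveal the size of the network?

At first sight they do not. A graph and any double cover of it produce identically distributed anonymous samples. One could treat equal degrees as collisions, but different users also have equal degrees, and the rate of these false matches depends on the unknown degree distribution.

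We show that randomness in the edges removes both obstacles. The expected degree histogram of a graph with independent edges is smooth at large degrees. The actual histogram is rough, because it is made of finitely many individuals, and its roughness measures their number. The resulting sample complexity is

$$\frac{D}{\min\left(\sqrt{\sum_{k\in\{d_1,\dots,d_n\}}k^2},\,n\right)},$$

with both sums taken in expectation. We prove upper and lower bounds of this order, up to polylogarithmic factors, for every matrix of edge probabilities that satisfies condition (5) below. The estimator knows only a polynomial upper bound on $n$. One admissible model is obtained by taking any graph with no isolated nodes and maximum degree at least $\log^{10}n$, and deleting each edge independently with probability $0.01$.

For such models with power-law expected degrees, exponent $2\le\alpha\le3$ and largest expected degree at least $n^{1/\alpha}$, anonymity costs only a polylogarithmic factor over (1). The example of [KLSC14] has independent Zipfian degrees with $\alpha=2$ and maximum degree $\Theta(\sqrt n)$, so it lies exactly at this threshold. For that example we show that the rate does not change at all.

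Section 2 reviews earlier work. Section 3 introduces tie counting and treats the Zipfian example. Section 4 gives the general estimator, Section 5 the lower bound, and Section 6 our conclusions. The moment calculations are in the Appendix.

## 2. BACKGROUND AND PRIOR WORK

As in [KLSC14], we take independent degree-biased samples as given. On a connected graph they can be approximated by a random walk. Isolated nodes are never sampled, so the *size* of a graph is its number $n_+$ of non-isolated nodes.

With identities, the problem is well understood. Kanade, Mallmann-Trenn and Verdugo [KMV17] proved that (1) is tight. The cost of the random walk itself was studied in [BOP18, CH18], common neighbors were exploited in [KH15], and the related problem of estimating a total weight was treated in [BT24, BMP26]. All of these works assume that a repeated node can be recognized.

The closest works weaken this assumption. Khan et al. [KLFD17] replace identities by hash values and correct for false matches. Banks and Pandiani [BP01] count people by their dates of birth. Both rely on a known distribution of the substitute identifier. Handcock, Gile and Mar [HGM14] use degrees alone, but they sample without replacement and measure the depletion of high-degree nodes. Independent samples show no depletion. We know of no earlier sample complexity bounds for our setting.

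Our estimator keeps the ratio form of [KLSC14]. The idea of removing an unknown smooth trend in order to measure the noise around it is borrowed from difference-based variance estimation in regression [HKT90].

## 3. TIE COUNTING

Let $y_1,\dots,y_r$ be anonymous samples, with $r\ge2$, and let $K$ be a symmetric function of two degrees. Define

$$C=\sum_{j\ne j'}\frac{K(y_j,y_{j'})}{y_jy_{j'}},\qquad R=(r-1)\sum_j\frac{K(y_j,y_j)}{y_j},\qquad \psi_{-1}=\sum_j\frac1{y_j}.$$

Our estimators have the form

$$\hat n=\frac RC\cdot\frac{\psi_{-1}}r. \tag{2}$$

To explain this choice, fix the graph and put $C'=D^2C/(r(r-1))$ and $R'=DR/(r(r-1))$. Summing over non-isolated nodes,

$$\mathbb E R'=A:=\sum_uK(d_u,d_u),\qquad \mathbb EC'=A+Z,\qquad Z:=\sum_{u\ne v}K(d_u,d_v).$$

The term $Z$ collects the false matches. We choose $K$ with both signs so that they cancel. Then $R/C\approx D$. The factor $\psi_{-1}/r$ has mean $n_+/D$ and relative variance at most $D/(rn_+)$.

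The variance formula for U-statistics [Hoe48] gives, still for a fixed graph,

$$\operatorname{Var}C'\le\frac{4D}r\sum_u\frac1{d_u}\Big(\sum_vK(d_u,d_v)\Big)^2+\frac{4D^2}{r^2}\sum_{u,v}\frac{K(d_u,d_v)^2}{d_ud_v}. \tag{3}$$

The simplest choice groups the degrees into pairs $\{2j-1,2j\}$. An exact tie counts positively, and a near tie within a pair counts negatively:

$$K(k,k')=(-1)^{k+k'}k^2k'^2\,\mathbf 1\big[\lceil k/2\rceil=\lceil k'/2\rceil\big]. \tag{4}$$

All limits below are as $n\to\infty$. We write $O_P$ and $o_P$ for bounds in probability, and w.h.p. for probability $1-o(1)$.

**THEOREM 1.** *Let the degrees be independent with $\Pr(d_u=k)\propto k^{-2}$ for $1\le k\le d_m$, where $d_m=\Theta(\sqrt n)$. If $r/(n^{1/4}\log n)\to\infty$, then the estimator (2) with kernel (4) satisfies $\hat n/n\to1$ in probability.*

PROOF. We have $D=O_P(n\log n)$. The sum $A=\sum_ud_u^4$ has mean $\Theta(n^{5/2})$ and variance $O(nd_m^7)=O(n^{9/2})$, so it is concentrated.

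Put $e_{uj}=(-1)^{d_u}d_u^2\,\mathbf 1[\lceil d_u/2\rceil=j]$, so that $K(d_u,d_v)=\sum_je_{uj}e_{vj}$. Assume first that $d_m$ is even. Then $\mathbb Ee_{uj}=0$ and $\mathbb Ee_{uj}^2=O(j^2)$. By independence,

$$\mathbb EZ^2=2n(n-1)\sum_j(\mathbb Ee_{1j}^2)^2=O(n^{9/2}),$$

so $Z=o_P(A)$. The expectations of the two sums in (3) are, respectively,

$$O\Big(n\sum_{k\le d_m}k(k^4+nk^2)\Big)=O(n^4),\qquad O\Big(\sum_{k\le d_m}(nk^4+n^2k^2)\Big)=O(n^{7/2}).$$

If $d_m$ is odd, the last pair has $\mathbb Ee_{uj}=O(1)$. This adds $O(n^2)$ to $\mathbb E|Z|$ and $O(n^{7/2})$ to the first expectation, which changes nothing. Hence

$$\frac{\operatorname{Var}C'}{A^2}=O_P\Big(\frac{\log n}r+\frac{\sqrt n\log^2n}{r^2}\Big)=o_P(1).$$

The relative variances of $R'$ and $\psi_{-1}$ are at most $Dd_m^3/(rA)$ and $D/(rn)$. Both are $O_P(\log n/r)$. Chebyshev's inequality finishes the proof. □

## 4. TIE COUNTING FOR UNKNOWN DEGREE DISTRIBUTIONS

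The kernel (4) was tailored to one distribution. From now on, $G$ is a graph on $n$ nodes in which each edge $uv$ appears independently with an unknown probability $p_{uv}$. Let $\mu_u=\mathbb Ed_u$. Fix $\beta\in(0,1/2]$ and call the model *admissible* if

$$\mu_u\ge\beta\ \text{ and }\ \operatorname{Var}d_u\ge\beta\mu_u\ \text{ for all }u,\qquad \max_u\mu_u\ge\beta\log^{10}n. \tag{5}$$

The variance condition holds whenever all $p_{uv}\le1-\beta$. Let $f_u(k)=\Pr(d_u=k)$, and define

$$\rho_k=\sum_uf_u(k),\qquad \bar D=\sum_u\mu_u,\qquad \Gamma^2=\sum_kk^2\min(\rho_k,1),\qquad r^*=\frac{\bar D}{\min(\Gamma,n)}.$$

Since $f_u(k)\le\min(\rho_k,1)$, we have $\mu_u\le\Gamma$ for every $u$. We use two standard facts.

**(F1)** If $F_u\ge0$ depends only on the edges at $u$, then $\mathbb E\prod_uF_u\le\prod_u(\mathbb EF_u^2)^{1/2}$ [Fin92]. Applied to exponential moments, this gives $\operatorname{Var}\sum_u\varphi_u(d_u)\le2\sum_u\operatorname{Var}\varphi_u(d_u)$. For indicators $\varphi_u$ it also gives the Chernoff bounds with halved exponent.

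**(F2)** By Bernstein's inequality, a sum of independent $[0,1]$ variables with mean $\mu$ is within $O(\sqrt{\mu\log n}+\log n)$ of $\mu$, except with probability $n^{-100}$.

By (F1) and the second moment method, the value $k$ occurs as a degree with probability between $\rho_k/(2+\rho_k)$ and $\min(\rho_k,1)$. So $\Gamma^2$ is within a factor of three of the expected sum of the squares of the distinct degrees.

**The estimator.** It receives a bound $\bar n$ with $n\le\bar n\le n^{O(1)}$, used only to set $b_0=\lceil\log^3\bar n\rceil$. Divide the degrees into blocks $B_b=\{b^2,\dots,b^2+2b\}$. Let $\Pi_b$ be the orthogonal projection of $\mathbb R^{B_b}$ onto the orthogonal complement of the polynomials of degree less than $\lfloor\sqrt b\rfloor$. Set $\Pi_b(k,k')=0$ unless $k,k'\in B_b$.

1. Draw $r$ pilot samples, and let $P_b$ be the number that fall in $B_b$. Then draw $r$ main samples.
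2. For a guess $g$ of $D$, put $q_b=rb^3/g$. Call block $b$ *active* if $b\ge b_0$ and $q_b\ge1$. Set $w_b=q_b/(q_b+P_b)$ for active blocks and $w_b=0$ otherwise.
3. For $g=1,2,4,\dots$, compute $C$ and $R$ on the main samples with $K=\sum_bw_bb^4\Pi_b$. At the first guess with $gC\ge R>0$, output (2). If all sampled blocks become inactive before this happens, output $0$.

The projection removes the unknown smooth trend. The weights reduce the influence of crowded blocks, where false matches create the most noise.

**THEOREM 2.** *For every admissible model, if $n\le\bar n\le n^{O(1)}$ and $r\ge r^*\log^2n$, then this estimator satisfies $\hat n/n_+\to1$ in probability.*

We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $\beta$ and on the exponent in $\bar n\le n^{O(1)}$. Let $\ell=\sqrt{\log n}$. Block indices range over $b_0\le b\le\sqrt n$. Let $n_b$ be the number of nodes with degree in $B_b$, and let $\nu_b=\mathbb En_b$. With $\Pi_{uv}=\Pi_b(d_u,d_v)$, define

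$$T_b=\sum_u\Pi_{uu},\qquad Z_b=\sum_{u\ne v}\Pi_{uv},\qquad X_b=\sum_u\Big(\sum_v\Pi_{uv}\Big)^2+\sum_{u,v}\Pi_{uv}^2.$$

Note that $0\le T_b\le n_b$. Appendix A shows that, up to additive terms $O(n^{-7})$ that are negligible in every use below,

$$\mathbb E|Z_b|\lesssim\nu_b\sqrt{\ell/b},\qquad \mathbb EX_b\lesssim\nu_b(1+\ell\nu_b/b),\qquad \mathbb E[n_b-T_b]\lesssim\nu_b\ell/\sqrt b. \tag{6}$$

Put $\bar w_b=\min(1,b/\nu_b)$ and $\Lambda=\sum_b\bar w_bb^4\nu_b$. Call $u$ a *hub* if $\mu_u>4\Lambda^{2/5}$. Appendix A also shows that

$$\Gamma^2\lesssim\Lambda\lesssim\ell\,\Gamma^2,\qquad \bar w_b=1\ \text{ for }b>\Lambda^{1/5},\qquad \sum_{u\text{ hub}}\mu_u^2\lesssim\Lambda. \tag{7}$$

PROOF OF THEOREM 2. Let $g^*$ be the largest power of two that is at most $8\bar D$. We consider the $O(\log n)$ guesses $g\le g^*$ and write $\gamma=g^*/g$. By (F1) and (F2), the following event $\mathcal E$ holds w.h.p.:

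$$\bar D/2\le D\le2\bar D,\quad n_+\gtrsim n,\quad \max_ud_u\le2\Gamma,\quad |n_b-\nu_b|\le(\nu_b+b)/2\ \text{ for all }b.$$

*The weights.* Fix a graph in $\mathcal E$ and an active block. The count $P_b$ is binomial, with $\mathbb EP_b/q_b\asymp n_b/(\gamma b)$. A binomial variable satisfies $\mathbb E[1/((P_b+1)(P_b+2))]\le1/(\mathbb EP_b)^2$. Since $q_b\ge1$, it follows that $\mathbb Ew_b^2\le\min(1,2q_b^2/(\mathbb EP_b)^2)$. Using $b+n_b\asymp b+\nu_b$, we obtain

$$\mathbb E[w_b^2\mid G]\lesssim\gamma^2\bar w_b^2,\qquad\text{and, for }g=g^*,\qquad \mathbb E[1/w_b\mid G]\lesssim1/\bar w_b. \tag{8}$$

*The signal.* Take $g=g^*$. Inactive blocks have $b^3<g^*/r=o(\Gamma)$, so they contribute at most $(g^*/r)^2=o(\Lambda)$ to $\Lambda$. Let $h(k)=\bar w_bb^4$ when $k$ lies in an active block $B_b$, and $h(k)=0$ otherwise. Then $\sum_uh(d_u)$ has mean $(1-o(1))\Lambda$.

This sum is concentrated. By (F2) and (7), except with probability $n^{-100}$ a hub lies in an active block with $\bar w_b=1$ and has $h(d_u)=(1+o(1))\mu_u^2$. So the total over hubs is w.h.p. within $o(\Lambda)$ of its mean. Any other node has $h(d_u)\lesssim\Lambda^{4/5}$, except with probability $n^{-100}$. By (F1), the total over these nodes has variance $O(\Lambda^{9/5})$. Together with the last bound in (6), this gives

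$$\tilde A:=\sum_{b\text{ active}}\bar w_bb^4T_b=(1+o_P(1))\Lambda.$$

Now $A=\sum_bw_bb^4T_b$, and the Cauchy–Schwarz inequality gives

$$\tilde A^2\le A\sum_{b\text{ active}}\bar w_b^2b^4T_b/w_b.$$

By (8), the last sum has conditional mean $O(\tilde A)$ on $\mathcal E$. Hence $\Lambda/A=O_P(1)$. Decreasing $g$ can only increase $A$, so this bound holds for all guesses simultaneously.

*The errors.* Since $Z=\sum_bw_bb^4Z_b$, the bounds (6) and (8) give

$$\mathbb E[\mathbf 1_{\mathcal E}|Z|]\lesssim\gamma\Lambda\sqrt{\ell/b_0}\lesssim\gamma\Lambda\log^{-5/4}n.$$

Condition on a graph in $\mathcal E$ and on the pilot samples. We have $D/r\lesssim\Gamma/\log^2n$, and every occupied block has $b^2\le2\Gamma$. By (3),

$$\operatorname{Var}C'\lesssim\frac{\Gamma^2}{\log^2n}\sum_bw_b^2b^4X_b.$$

By (6)–(8), the expectation of the right side on $\mathcal E$ is $O(\gamma^2\Lambda^2\log^{-3/2}n)$. Also $0\le K(y_j,y_j)/y_j\le2\Gamma$, so

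$$\frac{\operatorname{Var}R'}{A^2}\le\frac{2\Gamma D}{rA}\lesssim\frac{\Lambda}{A\log^2n}.$$

Apply the inequalities of Markov and Chebyshev and sum over the $O(\log n)$ guesses. Uniformly in $g\le g^*$, we get $C'=A+o_P(\gamma\Lambda)$ and $R'=(1+o_P(1))A$. Since $C'/R'=DC/R$,

$$\frac CR=\frac1D+o_P\Big(\frac1g\Big).$$

Thus w.h.p. the search passes every $g\le D/2$, and it stops no later than $g^*\ge2D$. At the stopping point $R/C=(1+o_P(1))D$. Finally, $\psi_{-1}$ has relative variance at most $D/(rn_+)=o(1)$ on $\mathcal E$. □

### 4.1 The cost of anonymity in power-law networks

Consider an admissible model whose expected degrees are the $u/n$ quantiles of the density proportional to $x^{-\alpha}$ on $[1,d_m]$, where $\alpha\ge2$ and $d_m\le n^{1/(\alpha-1)}$. Then $\bar D$ is of order $n$, up to a logarithm.

About $nx^{1-\alpha}$ nodes have degrees of order $x$. For $k\asymp x\ge b_0^2$, fact (F2) and Lemma 1(b) in the Appendix give $\rho_k\lesssim1+\ell nx^{-\alpha}$. So this scale contributes $x^2\min(x,nx^{1-\alpha})$ to $\Gamma^2$, up to a factor $O(\ell)$. Summing over scales gives Table 1.

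**Table 1: Numbers of samples, up to polylogarithmic factors.**

| Regime | With identities, by (1) | Anonymous |
|---|---|---|
| $2\le\alpha\le3,\ d_m\ge n^{1/\alpha}$ | $\sqrt{n/d_m^{3-\alpha}}$ | $\sqrt{n/d_m^{3-\alpha}}$ |
| $2\le\alpha\le3,\ d_m\le n^{1/\alpha}$ | $\sqrt{n/d_m^{3-\alpha}}$ | $n/d_m^{3/2}$ |
| $\alpha>3$ | $\sqrt n$ | $n/\min(d_m,n^{1/\alpha})^{3/2}$ |

In the second row, anonymity costs a factor $\sqrt{n/d_m^\alpha}$. This is the square root of the number of users who share a typical top degree.

A heavy tail is not required. If each edge of a $d$-regular graph with $d\ge\log^{10}n$ is kept with probability $1/2$, then $r^*$ equals $n/d^{1/4}+d$ up to logarithmic factors.

## 5. A LOWER BOUND FOR EVERY MODEL

We now show that tie counting extracts essentially all the available information about the size. The proof shows that a small sample cannot be distinguished from independent draws from the *expected* histogram.

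**THEOREM 3.** *Take any admissible model and any $r\le r^*/\log^4n$. There is a second model on at most $5n$ nodes, admissible with $\beta/2$, whose value of $r^*$ is of the same order and whose expected size is at least twice as large, such that the laws of $r$ anonymous samples in the two models are at total variation distance $o(1)$.*

Both sizes are concentrated, by (F1). So for large $n$, no estimator has relative error at most $1/4$ with probability $2/3$ in both models.

PROOF. If $n\le\Gamma$, add $2n$ disjoint pairs of new nodes, each joined with probability $1/2$. Given the old graph, the sample meets a new node with probability at most $4nr/D=o_P(1)$, which proves this case.

If $\Gamma<n$, take two disjoint independent copies of the model. This doubles $\bar D$, multiplies $\Gamma$ by a factor between $1$ and $\sqrt2$, and preserves the distribution $\bar\pi(k)=k\rho_k/\bar D$. It therefore suffices to prove the following claim: in any admissible model, $r\lesssim\bar D/(\Gamma\log^4n)$ anonymous samples are within distance $o(1)$ of independent draws from $\bar\pi$. We use the notation of Section 4 with $\bar n=n$.

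*Rejection sampling.* Let $I_u=\{k\ge1:f_u(k)\ge n^{-20}\}$. By (F2) there is $L\asymp\log n$ such that $k\le L\mu_u/2$ and $\mu_u\le Lk$ for all $k\in I_u$. Put

$$\chi_{uk}=\mathbf 1[d_u=k\in I_u],\qquad \rho'_k=\sum_u\mathbb E\chi_{uk}.$$

We ignore values with $\rho'_k=0$. The others have $\rho'_k\ge n^{-20}$.

A *trial* picks a node $u$ with probability $\mu_u/\bar D$, independently of $G$. If $d_u\in I_u$, it outputs $d_u$ with probability $d_u/(L\mu_u)$. In all other cases it outputs a blank. The law $Q$ of a single output has $Q(k)=k\rho'_k/(L\bar D)$ and $Q(\text{blank})\ge1/2$.

Run $\tau=\lceil r\log^2n\rceil$ trials on one graph, and put $\theta=\tau/\bar D$. Then $\theta\Gamma\lesssim\log^{-2}n$. W.h.p. every positive degree $d_u$ lies in $I_u$. For such a graph the non-blank outputs are anonymous samples, and w.h.p. there are at least $r$ of them. Under $Q^{\otimes\tau}$ the non-blank outputs are independent, with a law within $O(n^{-17})$ of $\bar\pi$. Since $r\le n^2$, it remains by Pinsker's inequality to show that the relative entropy of the $\tau$ outputs with respect to $Q^{\otimes\tau}$ is $o(1)$.

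*One trial given the past.* Fix a trial and let $S$ be the set of nodes picked before it. Then $\Pr(v\in S)\le\theta\mu_v$. Reveal $S$, all edge indicators at $S$, and the earlier outputs. The remaining edges keep their original law. The next output has conditional law

$$\hat Q(k)=\frac{k\hat N_k}{L\bar D},\qquad \hat N_k=\sum_u\mathbb E[\chi_{uk}\mid\text{revealed data}].$$

By the chain rule and convexity, the relative entropy is at most the sum of $\mathbb E\,\mathrm{KL}(\hat Q\|Q)$ over the trials.

We have $\hat Q/Q\le n^{21}$, and $x\log x-x+1\lesssim(\sqrt x-1)^2\log n$ for $0\le x\le n^{21}$. So $\mathrm{KL}(\hat Q\|Q)$ is $O(\log n)$ times the squared Hellinger distance. By Cauchy–Schwarz and $Q(\text{blank})\ge1/2$, the blank term of that distance is at most eight times the sum of the other terms. The total relative entropy is therefore $O(\theta\max\Sigma)$, where the maximum is over the trials and

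$$\Sigma=\sum_kk\,\mathbb E\Big(\sqrt{\hat N_k}-\sqrt{\rho'_k}\Big)^2.$$

We show that $\Sigma\lesssim\theta\Gamma^2\log^2n$. The relative entropy is then $O(\log^{-2}n)$, as required.

Write $\hat N_k-\rho'_k=\xi_k+\xi'_k$, where $\xi_k$ sums the centered terms of the nodes in $S$ and $\xi'_k$ sums the rest. For $\phi_k(z)=\min(|z|,z^2/\rho'_k)$,

$$\Big(\sqrt{\hat N_k}-\sqrt{\rho'_k}\Big)^2\le\phi_k(\xi_k+\xi'_k)\le4\phi_k(\xi_k)+4\xi_k'^2/\rho'_k.$$

*Nodes in $S$.* The set $S$ is independent of $G$. By the triangle inequality and (F1), both $\mathbb E|\xi_k|$ and $\mathbb E\xi_k^2$ are at most $2\theta\sum_u\mu_u\mathbb E\chi_{uk}\le2\theta Lk\rho'_k$. Hence $\mathbb E\phi_k(\xi_k)\le2\theta Lk\min(\rho'_k,1)$. These terms contribute $O(\theta L\Gamma^2)$ to $\Sigma$.

*Other nodes, small degrees.* Given $S$, the terms of $\xi'_k$ depend on disjoint sets of edges, so their variances add. Consider the orthogonal expansion of $\chi_{uk}$ in the edge indicators at $u$. A nonconstant component survives the conditioning only if all its edges lead to $S$. This has probability at most $\theta\Gamma$. Hence $\mathbb E\xi_k'^2\le\theta\Gamma\rho'_k$. The values $k<b_0^2$ contribute $O(\theta\Gamma\log^{12}n)$, which is $O(\theta\Gamma^2\log^2n)$ by (5).

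*Other nodes, large degrees.* Let $k\ge b_0^2$ and $k\in I_u$, so that $\mu_u\asymp k$. Put $W_u=\sum_vp_{uv}\mu_v$. The quantity $\sum_{v\in S}p_{uv}$ is bounded by a sum of independent $[0,1]$ variables, one per trial, with total mean at most $\theta W_u\le\theta\Gamma\mu_u$. By (F2) it is $O(k/\log^2n)$, except with probability $n^{-100}$. Lemma 3 in Appendix B then gives

$$\frac{k\,\mathbb E\xi_k'^2}{\rho'_k}\lesssim\frac{\theta\log n}{\rho'_k}\sum_{u:\,k\in I_u}f_u(k)^2W_u+n^{-70}\le\theta\log n\max_{u:\,k\in I_u}f_u(k)W_u+n^{-70}.$$

Separate the hubs in $W_u$ and apply Cauchy–Schwarz to them, using (7) and $\sum_vp_{uv}^2\le\mu_u$. This gives $W_u\lesssim k\Lambda^{2/5}+\sqrt{k\Lambda}$. Moreover, $f_u(k)\lesssim k^{-1/2}$ by Lemma 1(b), and $f_u(k)\le\min(\rho_k,1)$. So the sum of $\max_{u:\,k\in I_u}f_u(k)$ over the large degrees in $[x,2x)$ is $O(\min(\sqrt x,\Gamma^2/x^2))$. Finally,

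$$\sum_{x=1,2,4,\dots}\big(x\Lambda^{2/5}+\sqrt{x\Lambda}\big)\min\Big(\sqrt x,\frac{\Gamma^2}{x^2}\Big)\lesssim\Lambda^{2/5}\Gamma^{6/5}+\Lambda^{1/2}\Gamma^{4/5}\lesssim\Lambda,$$

because the terms decay geometrically on both sides of $x=\Gamma^{4/5}$. The large degrees thus contribute $O(\theta\Lambda\log n)=O(\theta\Gamma^2\log^{3/2}n)$. This proves the bound on $\Sigma$. □

## 6. CONCLUSIONS

Removing identities does not hide the size of an admissible random network. Up to polylogarithmic factors, its only effect on the sample complexity is that users with equal degrees count once in the sum of squared degrees. In the Zipfian example of [KLSC14] the rate is unchanged.

The results are asymptotic and require exact degrees, and we have not tested the estimators on real networks. The factor $\log^6n$ between Theorems 2 and 3 remains open.

## APPENDIX

## A. CANCELLATION OF FALSE MATCHES

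We first record two standard smoothness properties. The symbol $\Delta$ denotes the forward difference.

**LEMMA 1.** *Let $s$ be the law of a sum of independent indicators with mean $\mu$ and variance $\sigma^2>0$.*

*(a) For $0<t\le1$, the function $\log s$ is $t$-Lipschitz on the integers within $t\sigma^2/e-1$ of $\mu$.*

*(b) We have $s(j)=O(1/\sigma)$ and $|\Delta^ms(j)|\le(m/(e\sigma^2))^{m/2}$ for all $j$ and all $m\ge1$.*

PROOF. (a) The law proportional to $e^{zj}s(j)$ is again that of a sum of independent indicators. It is log-concave, and its mode is within $1$ of its mean [Dar64]. The derivative of its mean in $z$ is its variance, which is at least $e^{-|z|}\sigma^2$. Thus $e^{tj}s(j)$ is nondecreasing up to $\mu+t\sigma^2/e-1$, and $e^{-tj}s(j)$ is nonincreasing from $\mu-t\sigma^2/e+1$ on. The interval between these points lies between the two modes, hence in the support.

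(b) With $x=2|\sin(z/2)|$, the characteristic function at $z$ has modulus at most $e^{-\sigma^2x^2/2}$. Fourier inversion gives the first bound. It also gives $|\Delta^ms|\le\max_xx^me^{-\sigma^2x^2/2}$, which is the second. □

**LEMMA 2.** *Let $b_0\le b\le\sqrt n$, and let $\tilde f$ be the law of $d_u$ given the values of at most three of its edge indicators. For large $n$,*

$$\|\Pi_b\tilde f\|_2\le n^{-19},\qquad \max_{k\in B_b}\tilde f(k)\lesssim\frac\ell b\Pr(d_u\in B_b)+n^{-20}.$$

PROOF. Let $k$ maximize $\tilde f$ on $B_b$. If $\tilde f(k)<n^{-20}$, both claims are immediate. Otherwise let $s$ be the law of the sum of the remaining indicators. By (F2), its mean is $k+O(b\ell)$. By (5), its variance satisfies $\sigma^2\asymp b^2$.

Lemma 1(a) with $t=O(\ell/b)$ shows that $s$ varies by a bounded factor within distance $b/\ell+3$ of $k$. Both $\tilde f$ and $f_u$ are mixtures of shifts of $s$ by at most three. Hence $f_u(k')\gtrsim\tilde f(k)$ whenever $|k'-k|\le b/\ell$. At least $b/\ell$ such points lie in $B_b$, which proves the second claim.

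For the first, let $m=\lfloor\sqrt b\rfloor$. By Newton's forward difference formula and Lemma 1(b), some polynomial of degree less than $m$ differs from $\tilde f$ on $B_b$ by at most

$$\binom{2b}m\max|\Delta^m\tilde f|\le\Big(\frac{4eb^2}{m\sigma^2}\Big)^{m/2}\le e^{-m}.$$

The projection annihilates this polynomial, and $m\ge\log^{3/2}n-1$. □

**Proof of (6).** Summing the second bound of Lemma 2 over the nodes gives

$$\max_{k\in B_b}\rho_k\lesssim\ell\nu_b/b+n^{-19}. \tag{9}$$

Since $\sum_{k\in B_b}(1-\Pi_b(k,k))=\lfloor\sqrt b\rfloor$, the last bound in (6) follows.

Next let $U_b=\sum_{u\ne v}\Pi_{uv}^2$. Conditioning on all edges at $v$ fixes $d_v$ and only one indicator at $u$. A projection satisfies $\sum_k\Pi_b(k,d_v)^2\le\mathbf 1[d_v\in B_b]$. Lemma 2 therefore gives

$$\mathbb EU_b\lesssim\ell\nu_b^2/b+n^{-18}.$$

Now consider a product $\Pi_{uv}\Pi_{u'v'}$ in which some index, say $u$, occurs only once. Condition on all edges at the other indices. This fixes their degrees and at most three indicators at $u$. The conditional mean of $\Pi_{uv}$ is $(\Pi_b\tilde f)(d_v)$, and $|\Pi_{u'v'}|\le1$. By Lemma 2, the expectation of the product has modulus at most $n^{-19}$.

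In the two squares below, every product is either of this kind or has the form $\Pi_{uv}^2$. Hence

$$\mathbb EZ_b^2\le2\,\mathbb EU_b+n^{-15},\qquad \mathbb E\sum_u\Big(\sum_{v\ne u}\Pi_{uv}\Big)^2\le\mathbb EU_b+n^{-16}.$$

The first inequality gives the bound on $\mathbb E|Z_b|$. The second, together with $\sum_u\Pi_{uu}^2\le n_b$, gives the bound on $\mathbb EX_b$. □

**Proof of (7).** Recall that $\Lambda=\sum_bb^4\min(\nu_b,b)$. Degrees below $b_0^2$ contribute at most $b_0^6=O(\log^{18}n)=o(\Gamma^2)$ to $\Gamma^2$. For each block, (9) gives

$$\frac{\min(\nu_b,b)}\ell\lesssim\frac{\nu_b}{\max(1,\max_{k\in B_b}\rho_k)}\le\sum_{k\in B_b}\min(\rho_k,1)\le\min(\nu_b,2b+1).$$

This proves the first assertion. In particular, $\Lambda^{1/5}\gtrsim\log^4n$, which exceeds $b_0$ for large $n$.

A block with $b>\Lambda^{1/5}$ and $\nu_b\ge b$ would contribute $b^5>\Lambda$ to $\Lambda$. This is impossible, which proves the second assertion.

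By (F2), each hub lies with probability $1-o(1)$ in a block with $b>\Lambda^{1/5}$ and $b^4\asymp\mu_u^2$. Hence $\sum_{u\text{ hub}}\mu_u^2\lesssim\sum_{b>\Lambda^{1/5}}b^4\nu_b\le\Lambda$. □

## B. THE EFFECT OF REVEALING A FEW EDGES

**LEMMA 3.** *Let $k\ge b_0^2$ and $f_u(k)\ge n^{-20}$. Let $V$ be the sum of a fixed set of edge indicators at $u$, with $\mathbb EV\lesssim k/\log^2n$. Then*

$$\operatorname{Var}\big(\Pr(d_u=k\mid V)\big)\lesssim f_u(k)^2\,\frac{\log n}k\,\mathbb EV+n^{-100}.$$

PROOF. By (F2), $\mu_u=k+O(\ell\sqrt k)$. Let $s$ be the law of $d_u-V$, whose variance is of order $k$ by (5). Then $\Pr(d_u=k\mid V)=s(k-V)$.

Except with probability $n^{-100}$, the variable $V$ lies in an interval $J$ of length $O(\sqrt k/\ell)$ around its mean. For $y\in J$, the point $k-y$ is within $O(\ell\sqrt k)$ of the mean of $s$. By Lemma 1(a), the function $\log s(k-y)$ is $t$-Lipschitz on $J$ for some $t=O(\ell/\sqrt k)$.

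Thus $s(k-y)$ varies by a bounded factor on $J$. Since $\mathbb Es(k-V)=f_u(k)$, it is $O(f_u(k))$ there, and so it is $O(tf_u(k))$-Lipschitz on $J$. For an independent copy $V'$ of $V$,

$$\operatorname{Var}s(k-V)=\tfrac12\,\mathbb E\big(s(k-V)-s(k-V')\big)^2\lesssim t^2f_u(k)^2\operatorname{Var}V+n^{-100}.$$

The lemma follows from $\operatorname{Var}V\le\mathbb EV$. □
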